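# How Much Ambiguity Pays for a Hidden State? Exact Error Bounds for a Class of Distributionally Robust Dynamic Models

Claude

*Autonomous unpublished manuscript*

**Abstract** A tractable way to optimize under a Hidden Markov Model is to treat the state as observed and to make the transition probabilities ambiguous. The first step is optimistic and the second is pessimistic. We ask when the second pays for the first. For linearly independent emission laws, we determine exactly how far the model can overstate and understate the true optimum, over multistage linear problems without risk constraints whose value functions vary by at most one across states. Both errors are explicit functionals of the filter. For total variation balls, positive transition probabilities and densities, and a tail condition met by every pair of distinct nondegenerate Gaussian laws, the model never overstates if and only if the radius is at least the Dobrushin coefficient. Below that radius, some problems with total reward in $[0,1]$ have model value exponentially close to one and true optimum exponentially close to zero as the horizon grows. We also construct a model with the same number of value functions that never overstates, and we find a second threshold for dynamic asset allocation.

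**Keywords** Stochastic programming · Distributionally robust dynamic optimization · Hidden Markov models · Value of information · Dobrushin coefficient

## 1 Introduction

Hidden Markov Models (HMMs) are a convenient source of time dependence for multistage stochastic programs. If the state of the chain were observed, one value function per state and stage would suffice, and Stochastic Dual Dynamic Programming (SDDP) would apply. Since it is hidden, an exact recursion must carry the posterior distribution, and joint concavity is lost.

Silva, Valladão and Homem-de-Mello [16] keep the observed-state recursion and surround each row of the transition matrix with a total variation ball of radius $\Delta$. They compute deterministic bounds on the value of this model, and they implement the decision attached to the most probable state. The radius is meant to absorb both estimation error and misspecification. One misspecification, however, is present even with perfect estimates: the model lets decisions depend on a state that nobody sees. Our goal is to determine whether ambiguity compensates for this, and how much of it is needed for the reported value to be attainable.

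The two effects have been studied separately. Revealing the state gives an optimistic bound [11, 3]. The closest work on the resulting loss is that of Bozkurt, Mahajan, Nayyar and Ouyang [2]. They bound the suboptimality of acting on a state estimate in general controlled systems, without ambiguity. Neufeld and Sester [13] bound the difference between robust and nominal values when the state is observed. Methods that retain the posterior are developed in [7] and, with ambiguity, in [12]. Comparing models over all decision problems goes back to Blackwell [1], and Çelen [4] treats max-min preferences in a static setting. We are not aware of earlier work that determines the net effect of the two approximations.

Our contributions are as follows.

(i) For linearly independent emission laws and arbitrary compact convex ambiguity sets, we find the exact worst-case error in each direction, over normalized problems without risk constraints (Theorem 5). Averaging the state-wise decisions with the posterior weights attains the guarantee.

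(ii) Under positivity and a tail condition, we show that the critical total variation radius is the Dobrushin coefficient, however well separated the emission laws are. A zero–one law holds at this radius (Theorem 7). The most-probable-state policy can fail at larger radii still (Proposition 8).

(iii) For positive, linearly independent densities, we construct the smallest stationary ambiguity sets that never overstate when the transition probabilities range over given polytopes (Theorem 9). They also enforce the true conditional risk constraints.

(iv) In asset allocation with a positive transition matrix, the model can report exponential growth although cash is optimal, whenever some ball misses the stationary distribution. This threshold is exact for reversible chains with nonnegative spectrum when the risk constraint is absent (Theorem 10).

## 2 A framework for comparing the model with the hidden-state problem

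Let $\mathcal K=\{1,\dots,n\}$, with $n\ge 2$, and let $\mathbb S$ be the set of probability vectors on $\mathcal K$. The total variation distance is

$$d(p,q)=\tfrac12\|p-q\|_1=\max_{z\in[0,1]^n} z\cdot(p-q).$$

It satisfies $|(p-q)\cdot v|\le d(p,q)\operatorname{osc}(v)$, where $\operatorname{osc}(v)=\max_k v_k-\min_k v_k$. For a nonempty compact convex $\mathcal P\subseteq\mathbb S$ and $r\in\mathbb S$, the minimax theorem gives

$$d(r,\mathcal P):=\min_{p\in\mathcal P}d(r,p)=\max_{z\in[0,1]^n}\min_{p\in\mathcal P} z\cdot(p-r). \tag{1}$$

### 2.1 Predictive method: the filter and the predictor

The hidden states are $K_0,\dots,K_T$, and the observations $\xi_1,\dots,\xi_T$ lie in a Euclidean space. Each state $k$ has an emission density $h_k$ with respect to a common $\sigma$-finite measure. We denote the corresponding law and expectation by $\mathbb P_k$ and $\mathbb E_k$.

**Assumption 1.** *Given $K_0,\dots,K_t$ and $\xi_1,\dots,\xi_{t-1}$, the observation $\xi_t$ has density $h_{K_t}$.*

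Assumption 1 is in force throughout. Let $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$. The *filter* and the *predictor* are

$$\pi_t=\mathbb P(K_t=\cdot\mid\mathcal F_t),\qquad \rho_t=\mathbb P(K_{t+1}=\cdot\mid\mathcal F_t).$$

The process is an *HMM with matrix $P$* if the law of $K_{t+1}$, given all states and observations up to time $t$, is the row $P_{K_t}$. In that case $\rho_t=\pi_tP$. Section 3 does not need this property.

The next assumption is used only where it is stated.

**Assumption 2.** *The laws $\mathbb P_1,\dots,\mathbb P_n$ are linearly independent.*

Distinct multivariate Gaussian laws satisfy it [17]. Under Assumption 2 there is a bounded Borel function $\psi$, with values in $\mathbb R^n$, such that

$$\mathbb E_k[\psi(\xi)]=e_k,\qquad k\in\mathcal K, \tag{2}$$

where $e_k$ is the $k$th unit vector. Indeed, the map $u\mapsto(\mathbb E_k u)_k$ on bounded Borel functions is onto $\mathbb R^n$, because a nonzero vector orthogonal to its range would give a linear relation among the laws.

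### 2.2 Prescriptive method: the robust recursion

A *problem* consists of polyhedra

$$\mathcal X_t(x_{t-1},\xi_t)=\{x_t\ge0: A_tx_t=b_t-B_tx_{t-1}\},$$

affine rewards $f_t(\cdot,\xi_t)$ for $0\le t\le T$, and affine risk functions $g_t(\cdot,\xi_{t+1})$ for $t<T$. All coefficients are bounded Borel functions of the indicated observation. Decisions may have any finite dimension, and $x_{-1}$ and $\xi_0$ are constants. For $p\in\mathbb S$ and a fixed $\alpha\in(0,1)$, the CV@R acceptability functional is

$$\phi_p[W]=\max_{\zeta\in\mathbb R}\Big\{\zeta-\frac1\alpha\sum_k p(k)\,\mathbb E_k(\zeta-W)_+\Big\}.$$

A problem is *without risk constraints* if $g_t\equiv0$ for all $t$.

An *ambiguity rule* $\mathcal P$ assigns nonempty compact convex sets $\mathcal P_t(j,\xi)\subseteq\mathbb S$, measurable in $\xi$, to each $t<T$ and $j\in\mathcal K$. Given a rule $\mathcal P$ for the objective and a rule $\mathcal R$ for the constraint, the model is

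$$
\begin{aligned}
Q_t^j(x_{t-1},\xi_t)=\max_{x_t\in\mathcal X_t(x_{t-1},\xi_t)}\quad & f_t(x_t,\xi_t)+\min_{p\in\mathcal P_t(j,\xi_t)}p\cdot\mathcal Q_{t+1}(x_t)\\
\text{s.t.}\quad&\phi_p[g_t(x_t,\cdot)]\ge0,\quad\forall p\in\mathcal R_t(j,\xi_t).
\end{aligned}\tag{3}
$$

Here $\mathcal Q_{t+1}(x)$ is the vector with components $\mathcal Q_{t+1}^k(x)=\mathbb E_k Q_{t+1}^k(x,\xi)$, and $Q_T^j$ is the maximum of $f_T$ over $\mathcal X_T$. The *model value* is $V=\sum_j\pi_0(j)Q_0^j$. Unless stated otherwise, $\mathcal R=\mathcal P$. The model of [16] uses the sets

$$\mathcal P_j=\{p\in\mathbb S: d(p,P_j)\le\Delta\}. \tag{4}$$

Call $x_t$ *reachable* if it ends a sequence with $x_s\in\mathcal X_s(x_{s-1},\xi_s)$ for some observations. We consider only problems with the following property.

**Assumption 3.** *The reachable decisions form a bounded set, and every stage problem is feasible for every reachable $x_{t-1}$.*

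The value functions are then concave in the decision and bounded on reachable decisions. Measurable maximizers exist by standard results on normal integrands [14, Chapter 14].

### 2.3 The benchmark: implementable policies

A policy is *implementable* if each $x_t$ is $\mathcal F_t$-measurable and, almost surely,

$$x_t\in\mathcal X_t(x_{t-1},\xi_t)\quad(t\le T),\qquad \phi_{\rho_t}[g_t(x_t,\cdot)]\ge0\quad(t<T).$$

The second condition is the risk constraint under the true conditional law of the next observation. The value of a policy is $J=\mathbb E\sum_{t=0}^T f_t(x_t,\xi_t)$. The *true optimum* $V^*$ is the supremum of $J$ over implementable policies.

Errors scale with the rewards, so we need a unit. The *state sensitivity* of the model at stage $t$ is

$$\omega_t=\sup\{\operatorname{osc}(\mathcal Q_{t+1}(x_t)): x_t\text{ reachable}\}.$$

Finally, we define two random variables that do not depend on the problem:

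$$D_t=d\big(\rho_t,\mathcal P_t(K_t,\xi_t)\big),\qquad U_t=\max_{p\in\bar{\mathcal P}_t}d(\rho_t,p),$$

where $\bar{\mathcal P}_t=\sum_j\pi_t(j)\mathcal P_t(j,\xi_t)$ is a Minkowski average. A rule *covers the predictor* if $D_t=0$ almost surely for all $t<T$.

## 3 Exact error bounds

We first bound the error for each problem, and then show that the bounds cannot be improved.

### 3.1 Averaging the state-wise decisions

Given $(x_{t-1},\xi_t)$, let $x_t^j$ solve the stage problem for state $j$. The *averaging policy* implements

$$x_t=\sum_j\pi_t(j)\,x_t^j.$$

We denote its value by $J^{\rm av}$.

**Proposition 4.** *If the problem has no risk constraints, or if $\mathcal R$ covers the predictor, then the averaging policy is implementable and*

$$V-V^*\le V-J^{\rm av}\le\sum_{t<T}\omega_t\,\mathbb E D_t. \tag{5}$$

*If the problem has no risk constraints, then also*

$$V^*-V\le\sum_{t<T}\omega_t\,\mathbb E U_t. \tag{6}$$

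*Proof.* For an implementable policy, set

$$H_t(x)=f_t(x,\xi_t)+\rho_t\cdot\mathcal Q_{t+1}(x),\qquad \bar Q_t=\sum_j\pi_t(j)Q_t^j(x_{t-1},\xi_t),$$

with $H_T=f_T$. By Assumption 1,

$$\mathbb E[\rho_t\cdot\mathcal Q_{t+1}(x_t)]=\mathbb E\big[Q_{t+1}^{K_{t+1}}(x_t,\xi_{t+1})\big]=\mathbb E\bar Q_{t+1}.$$

Since $\bar Q_0=V$, summing over $t$ gives

$$J-V=\sum_{t=0}^T\mathbb E\big[H_t(x_t)-\bar Q_t\big]. \tag{7}$$

The averaged decision belongs to the convex set $\mathcal X_t$. If $\mathcal R$ covers the predictor, then almost surely $\rho_t\in\mathcal R_t(j,\xi_t)$ for every $j$ with $\pi_t(j)>0$. Each such $x_t^j$ satisfies the true risk constraint, and by concavity so does the average.

Comparing $\rho_t$ with its nearest point in $\mathcal P_t(j,\xi_t)$ gives

$$H_t(x_t^j)\ge Q_t^j(x_{t-1},\xi_t)-\omega_t\,d\big(\rho_t,\mathcal P_t(j,\xi_t)\big).$$

Since $H_t$ is concave, $H_t(x_t)\ge\bar Q_t-\omega_t\mathbb E[D_t\mid\mathcal F_t]$ for $t<T$. The term for $t=T$ in (7) vanishes, and (5) follows.

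Without risk constraints, the decision of any implementable policy is feasible in (3) for every $j$. Hence, for $t<T$,

$$\bar Q_t\ge f_t(x_t,\xi_t)+\min_{p\in\bar{\mathcal P}_t}p\cdot\mathcal Q_{t+1}(x_t)\ge H_t(x_t)-\omega_tU_t.$$

Also $\bar Q_T\ge H_T(x_T)$, so (7) gives (6). □

Identity (7) is a version of the performance-difference identity [9]. The proof shows that (5) also holds for the policy that maximizes $H_t$ subject to the true constraints, which is a look-ahead rule in the style of [11].

### 3.2 Sharpness

One might expect (5) to be loose. It gives the adversary no credit for steering the chain towards bad states, although this is the reason for introducing ambiguity. The next theorem shows that no such credit is available in the worst case. Its proof adds a compulsory fee that makes all states equally attractive.

**Theorem 5.** *Suppose that Assumption 2 holds. For every ambiguity rule and every horizon,*

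$$\sup\,(V-V^*)=\sum_{t<T}\mathbb E D_t,\qquad \sup\,(V^*-V)=\sum_{t<T}\mathbb E U_t,$$

*where the suprema are over problems without risk constraints that satisfy $\omega_t\le1$ for all $t<T$.*

*Proof.* Proposition 4 gives the upper bounds. Fix $\varepsilon>0$.

*Step 1: recording the history.* Take a finite Borel partition of the observation space, and let $C(\xi)$ be the cell containing $\xi$. Let $\ell_t=(C(\xi_1),\dots,C(\xi_t))$ and $r_t=r(\ell_t)=\mathbb E[\rho_t\mid\ell_t]$. On lists of probability zero, choose $r$ arbitrarily in $\mathbb S$. By martingale convergence along a generating sequence of partitions, we may assume that

$$\sum_{t<T}\mathbb E\,d(\rho_t,r_t)\le\varepsilon. \tag{8}$$

*Step 2: the problem.* For a list $\ell$ of length $t<T$, define

$$u_t(j,\ell,\xi)=d\big(r(\ell),\mathcal P_t(j,\xi)\big),\qquad v_k(\ell)=\mathbb E_k\big[u_{t+1}\big(k,(\ell,C(\xi)),\xi\big)\big],$$

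with $u_T=0$. At each stage $t<T$ the decision maker chooses $z_t\in[0,1]^n$. There is no reward at stage 0, and the reward at stage $t+1$ is

$$R_{t+1}=z_t\cdot\big(\psi(\xi_{t+1})-r_t\big)-v(\ell_t)\cdot\psi(\xi_{t+1}). \tag{9}$$

The first term is a nearly fair bet, and the second is the fee.

To put this problem in the form of Section 2.2, introduce variables $a_t(\ell)$ and $z_t(\ell)$ for every list of length $t$, subject to

$$a_0=1,\qquad a_{t+1}(\ell,C)=\mathbf 1\{\xi_{t+1}\in C\}\,a_t(\ell),\qquad 0\le z_t(\ell)\le a_t(\ell)\mathbf 1.$$

At reachable points $a_t$ is the indicator of $\ell_t$. The reward (9) is then linear in these variables, with coefficients that depend only on $\xi_{t+1}$. A copy of the variables is carried to stage $t+1$ to collect it.

*Step 3: the model value.* By (2) and the definition of $v$,

$$\mathbb E_k\big[R_{t+1}+u_{t+1}(k,\ell_{t+1},\xi_{t+1})\big]=z_t\cdot(e_k-r_t). \tag{10}$$

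We claim that $Q_t^j=R_t+u_t(j,\ell_t,\xi_t)$ at reachable points, with $R_0=0$. This holds at $t=T$. If it holds at $t+1$, then (10) gives $\mathcal Q_{t+1}^k=z_t\cdot(e_k-r_t)$, and (1) gives the claim at $t$. In particular $\omega_t\le1$.

Write $\hat D_t=u_t(K_t,\ell_t,\xi_t)$. Then $V=\mathbb E\hat D_0$, and $|\hat D_t-D_t|\le d(\rho_t,r_t)$ for $t<T$.

*Step 4: the true optimum.* Every implementable policy satisfies

$$\mathbb E[R_{t+1}\mid\mathcal F_t]=z_t\cdot(\rho_t-r_t)-\rho_t\cdot v(\ell_t)\le d(\rho_t,r_t)-\mathbb E[\hat D_{t+1}\mid\mathcal F_t]. \tag{11}$$

Summing and using (8), we obtain $V-V^*\ge\sum_{t<T}\mathbb ED_t-2\varepsilon$.

*Step 5: the other direction.* Choose $\mathcal F_t$-measurable vectors $y_t\in\{0,1\}^n$ with $\max_{p\in\bar{\mathcal P}_t}y_t\cdot(\rho_t-p)=U_t$. Choose the partition so that $\hat y(\ell_t)=\mathbb E[y_t\mid\ell_t]$ satisfies $\sum_{t<T}\mathbb E\|y_t-\hat y(\ell_t)\|_\infty\le\varepsilon$, and put $\hat y=0$ on lists of probability zero. Repeat Step 2, now forcing $z_t=\hat y(\ell_t)$ and taking

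$$u_t(j,\ell,\xi)=\min_{p\in\mathcal P_t(j,\xi)}\hat y(\ell)\cdot\big(p-r(\ell)\big).$$

The induction of Step 3 again gives $\mathcal Q_{t+1}^k=z_t\cdot(e_k-r_t)$ and $\omega_t\le1$. There is only one policy, so (7) yields

$$V^*-V=\sum_{t<T}\mathbb E\max_{p\in\bar{\mathcal P}_t}\hat y(\ell_t)\cdot(\rho_t-p)\ge\sum_{t<T}\mathbb EU_t-2\varepsilon. \qquad\square$$

The dimension of these problems may grow with $T$ and $1/\varepsilon$. Their stage rewards are bounded in absolute value by $L=1+2\sup_\xi\|\psi(\xi)\|_1$, which depends only on the emission laws.

**Corollary 6.** *Under Assumption 2, $V\le V^*$ for every problem if and only if the rule covers the predictor. In that case $V\le J^{\rm av}$ for every problem, with or without risk constraints.*

*Proof.* Sufficiency follows from (5), and necessity from Theorem 5. □

The estimates in [2] apply to controlled hidden states, which we do not treat. For exogenous states and linear recourse, Theorem 5 gives equalities where [2] and [13] give upper bounds, and it handles hidden information and ambiguity together. Both sums can be estimated by simulating the filter, without solving a multistage program.

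## 4 Assessing the choice of ambiguity sets

In Sections 4.1 and 4.2 the process is an HMM with matrix $P$, and the sets are the balls (4) centered at the true rows. There is therefore no estimation error.

### 4.1 The critical radius

For these balls, $D_t=(d(\rho_t,P_{K_t})-\Delta)_+$. Convexity gives $U_t\le\Delta$. Equality holds if some column $k$ satisfies $\max_jP_{jk}\le1-\Delta$, since every row can then move mass $\Delta$ to $k$. For such radii, the errors $V-V^*$ in Theorem 5 span an interval with endpoints

$$-T\Delta\qquad\text{and}\qquad\sum_{t<T}\mathbb E\big(d(\rho_t,P_{K_t})-\Delta\big)_+. \tag{12}$$

Its length is $\sum_{t<T}\mathbb E\max\{\Delta,d(\rho_t,P_{K_t})\}$. In this range, a larger radius moves the interval downwards and never shortens it.

Let $\tau=\max_{i,j}d(P_i,P_j)$ be the Dobrushin coefficient [6], so that $d(pP,qP)\le\tau\,d(p,q)$ for $p,q\in\mathbb S$. Call state $i$ *exposed* if

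$$\mathbb P_i\Big(\sum_{k\ne i}h_k\le\epsilon h_i\Big)>0\qquad\text{for every }\epsilon>0.$$

Among nondegenerate Gaussian laws, $i$ is exposed if some linear functional has strictly larger variance under $i$ than under every other state. Indeed, on distant half-spaces $E$ defined by that functional, $\sum_{k\ne i}\mathbb P_k(E)/\mathbb P_i(E)$ tends to zero. Of two distinct nondegenerate Gaussian laws, at least one is exposed, because their log-likelihood ratio is a nonconstant polynomial.

**Theorem 7.** *(a) If $\Delta\ge\tau$, then $V\le J^{\rm av}\le V^*$ for every problem.*

*(b) Suppose that Assumption 2 holds, that $P$ and the densities are positive, and that $d(P_i,P_j)=\tau$ for some exposed $i$ and some $j$. Let $\Delta<\tau$. Then for every $T\ge2$ some problem has $V>V^*$. Moreover, there is $\kappa>0$ such that, for every $T$, some problem without risk constraints and with total reward in $[0,1]$ has*

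$$V\ge1-e^{-\kappa T},\qquad V^*\le3e^{-\kappa T}.$$

*Proof.* The predictor is a convex combination of the rows, so it is within $\tau$ of each row. Part (a) follows from Proposition 4.

For (b), let $\beta$ be the smallest entry of $P$, and set

$$\delta=(\tau-\Delta)/2,\qquad E=\Big\{\xi:\sum_{k\ne i}h_k(\xi)\le\beta\delta\,h_i(\xi)\Big\}.$$

If $t\ge1$ and $\xi_t\in E$, Bayes' formula gives $\pi_t(i)\ge1-\delta$, and hence $d(\rho_t,P_j)\ge\tau-\delta$. Thus $D_t\ge\delta$ on the event $\{K_t=j,\ \xi_t\in E\}$, and

$$\mathbb E[D_t\mid\mathcal F_{t-1}]\ge b:=\delta\beta\,\mathbb P_j(E)>0,\qquad 1\le t<T. \tag{13}$$

Theorem 5 gives the first assertion.

For the second, we compound the rewards (9). Set $\theta=b/(24L^2)$ and $\bar M=e^{-\theta bT/2}$, and define

$$M_0=1,\qquad M_{t+1}=M_t(1+\theta R_{t+1}).$$

Note that $|\theta R_{t+1}|\le1/2$. The only reward is a terminal variable $w$, constrained by $0\le w\le\min\{1,M_T/\bar M\}$. This is again a linear problem. In Step 2 of the preceding proof, keep the bounds on $z_t(\ell)$ and replace the update of $a_t$ by

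$$a_{t+1}(\ell,C)=\mathbf 1\{\xi_{t+1}\in C\}\Big[a_t(\ell)+\theta z_t(\ell)\cdot\big(\psi(\xi_{t+1})-r(\ell)\big)-\theta a_t(\ell)\,v(\ell)\cdot\psi(\xi_{t+1})\Big].$$

Then $a_t(\ell_t)=M_t$ and $z_t(\ell_t)=M_tz_t$.

*The true optimum.* By (11) and (13), there are nonnegative $\eta_t$, independent of the policy, with $\sum_t\mathbb E\eta_t\le2\varepsilon$ and

$$\mathbb E[R_{t+1}\mid\mathcal F_t]\le\eta_t-b\,\mathbf 1\{t<T-1\}.$$

Since $0<M_t\le(3/2)^T$, iteration gives

$$\mathbb EM_T\le(1-\theta b)^{T-1}+2\theta(3/2)^T\varepsilon.$$

Choose $\varepsilon$ so that the right side is at most $2e^{-\theta b(T-1)}$. As $\theta b\le1/24$ and $w\le M_T/\bar M$, we obtain $V^*\le3e^{-\theta bT/2}$.

*The model value.* Let $\lambda=1+6\theta^2L^2$. We claim that, for every state $k$,

$$Q_t^k\ge1-\bar M\lambda^{T-t}\,\frac{1-\theta u_t(k,\ell_t,\xi_t)}{M_t}.$$

At $t=T$ this is the inequality $\min\{1,s\}\ge1-1/s$ for $s>0$. For the induction step, $(1+s)^{-1}\le1-s+2s^2$ on $|s|\le1/2$ implies

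$$\frac{1-\theta u_{t+1}}{1+\theta R_{t+1}}\le1-\theta(R_{t+1}+u_{t+1})+3\theta^2L^2.$$

Choose $z_t$ attaining the maximum in (1) for $r_t$ and $\mathcal P_k$. By (10), the expectation of the right side under any $p\in\mathcal P_k$ is at most $1-\theta u_t+3\theta^2L^2$. This is at most $\lambda(1-\theta u_t)$, because $\theta u_t\le1/2$. The claim follows.

Since $6\theta^2L^2=\theta b/4$, we conclude that $V\ge1-\bar M\lambda^T\ge1-e^{-\theta bT/4}$. Take $\kappa=\theta b/4$. □

Compounding bets is a familiar device in sequential testing [15]. Here it shows that the failure below $\tau$ does not come from the normalization by $\omega_t$. Better separation of the emission laws can make $\kappa$ very small, but it does not move the threshold.

### 4.2 State classification

The policy used in [16] implements $x_t^{k_t^*}$, where $k_t^*$ maximizes $\pi_t$. Covering the predictor is not enough for this policy.

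**Proposition 8.** *Suppose that Assumption 2 holds, that $\mathbb P(k_1^*=i,\ K_1=j)>0$, and that $\mathcal P_i\not\subseteq\mathcal P_j$. Then there is a problem with $T=2$ and without risk constraints on which the classification policy earns strictly less than $V$.*

*Proof.* Take $\bar p\in\mathcal P_i\setminus\mathcal P_j$. By separation, there is $y\in\mathbb R^n$ with $\bar p\cdot y<0<\min_{p\in\mathcal P_j}p\cdot y$. Let $E$ be the set of observations $\xi_1$ for which $k_1^*=i$, and put

$$u_k=\Big(\min_{p\in\mathcal P_k}p\cdot y\Big)_+,\qquad v_k=u_k\,\mathbb P_k(E).$$

The only decision is $z\in[0,\mathbf 1_E(\xi_1)]$ at stage 1. The rewards at stages 1 and 2 are $-v\cdot\psi(\xi_1)$ and $z\,y\cdot\psi(\xi_2)$. Then $\mathcal Q_1^k=-v_k+u_k\mathbb P_k(E)=0$ for every $k$, so $V=0$.

On $E$, the unique optimal decision for state $i$ is $z=0$. The classification policy therefore never bets. It earns $-\rho_0\cdot v\le-u_j\,\mathbb P(k_1^*=i,\ K_1=j)<0$. □

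### 4.3 The least conservative model that never overstates

When every state has positive posterior probability, Corollary 6 requires the sets of all states to contain the same vector $\rho_t$. This suggests indexing the sets by the last observation in place of the state.

We now allow for estimation error. Let $\mathcal C_1,\dots,\mathcal C_n\subseteq\mathbb S$ be nonempty polytopes, such as confidence balls for the rows, and let $\mathcal C$ be the convex hull of their union. A process is *admissible* if the law of $K_{t+1}$, given all states and observations up to time $t$, always lies in $\mathcal C_{K_t}$. Its initial law $\pi_0$ is arbitrary but known.

Define a rule $\mathcal B$ that uses $\mathcal B_0=\sum_k\pi_0(k)\mathcal C_k$ at stage 0 and, at later stages,

$$\mathcal B(\xi)=\left\{\frac{\sum_kq(k)h_k(\xi)\,p_k}{\sum_kq(k)h_k(\xi)}:\ q\in\mathcal C,\ p_k\in\mathcal C_k\right\}. \tag{14}$$

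For positive densities, $\mathcal B(\xi)$ is the set of sums $\sum_kw_k$ such that

$$s\in\operatorname{cone}\mathcal C,\qquad w_k\in\operatorname{cone}\mathcal C_k,\qquad \mathbf 1\cdot w_k=s_kh_k(\xi),\qquad\sum_ks_kh_k(\xi)=1.$$

It is therefore a polytope. For total variation balls this description has $O(n^2)$ variables and constraints. The inner minimizations can be dualized as in [16, Section 3.1], and the model still has $n$ concave expected value functions per stage.

**Theorem 9.** *Suppose that the densities are positive.*

*(a) For every admissible process and every problem, the model with rule $\mathcal B$ has an optimal policy that uses no state estimate, is implementable, and earns at least $V$.*

*(b) Suppose that Assumption 2 holds, that $T\ge2$, and that $\mathcal C$ contains a positive vector. Consider a rule that uses fixed sets $\mathcal P(j,\xi)$ at all stages $t\ge1$, and whose stage-0 sets may depend on $\pi_0$. If it gives $V\le V^*$ for every admissible process and every problem, then $\mathcal B(\xi)\subseteq\mathcal P(j,\xi)$ for all $j$ and almost all $\xi$, and its value never exceeds that of $\mathcal B$.*

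*(c) Suppose that $\mathcal C_k=\{P_k\}$ and that all entries of $P$ are at least $\beta>0$. On problems without risk constraints, the rule $\mathcal B$ satisfies*

$$0\le V^*-V\le\tau\beta^{-2}\sum_{t=1}^{T-1}\omega_t\,\mathbb P(k_t^*\ne K_t).$$

*Proof.* (a) By convexity, $p_k=\mathbb P(K_{t+1}=\cdot\mid K_t=k,\mathcal F_t)$ lies in $\mathcal C_k$. Hence $\rho_t=\sum_k\pi_t(k)p_k\in\mathcal C$, and $\rho_0\in\mathcal B_0$. For $t\ge1$, Bayes' formula expresses $\rho_t$ in the form (14) with $q=\rho_{t-1}$. Thus $\mathcal B$ covers the predictor. Its stage problems do not depend on $j$, so we may take all $x_t^j$ equal and apply Proposition 4.

(b) Take a positive $q\in\mathcal C$ and vectors $p_k\in\mathcal C_k$. Write $q=\sum_k\pi_0(k)q_k$ with $q_k\in\mathcal C_k$. Consider the process that starts from $\pi_0$, uses the rows $q_k$ once, and uses the rows $p_k$ afterwards. It is admissible, its filter $\pi_1$ is positive, and its predictor $\rho_1$ is the point displayed in (14).

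By Corollary 6, this point lies in $\mathcal P(j,\xi)$ for all $j$ and almost all $\xi$. Apply this to a countable dense family of choices $(q,p_1,\dots,p_n)$. Closedness of $\mathcal P(j,\xi)$ gives the inclusion. Varying the $q_k$ with $\pi_0$ fixed shows likewise that the stage-0 set of every $j$ with $\pi_0(j)>0$ contains $\mathcal B_0$. Larger ambiguity sets lower the objective and shrink the feasible set in (3), so backward induction compares the values.

(c) Each point of $\mathcal B(\xi_t)$ has the form $\pi'P$, where $\pi'$ is the posterior obtained from some prior $q\in\mathcal C$. Both $q$ and $\rho_{t-1}$ have entries in $[\beta,1]$, so $\pi'\le\beta^{-2}\pi_t$ componentwise. Consequently,

$$d(\pi'P,\pi_tP)\le\tau\big(1-\min\{\pi'(k_t^*),\pi_t(k_t^*)\}\big)\le\tau\beta^{-2}\big(1-\pi_t(k_t^*)\big).$$

This bounds $U_t$ for $t\ge1$, and $U_0=0$. Now use (a) and (6). □

For a fixed positive $P$, the loss per unit of sensitivity thus vanishes as the states become easier to distinguish. The balls (4), under the hypotheses of Theorem 7(b), must keep the radius $\tau$.

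The ingredients of (14) have precedents. Conditioning on the previous state underlies the optimistic bound of [8], short observation windows are analyzed in [10], and filtering under ambiguity is studied in [5]. Theorem 9 adds the attainable value, the feasibility of the risk constraints, and the minimality of the sets.

## 5 Case study: dynamic asset allocation

The problems constructed above use history-dependent bets. We now show that overstatement also occurs in the time-homogeneous portfolio model of [16].

### 5.1 A threshold for the portfolio model

An investor starts with one unit of cash, which earns no interest. The investor may hold nonnegative amounts of risky assets with bounded positive gross returns $Y_a(\xi_t)$, and pays a proportional cost $c\in[0,1)$ on purchases and sales. Let $W_t$ be the wealth before trading at time $t$. The objective is $\mathbb EW_T$, and the risk constraint is $\phi[W_{t+1}]\ge(1-\gamma)W_t$. It is void when $\gamma=1$.

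A *market* specifies the emission laws, the returns and $c$. We use the balls (4).

**Theorem 10.** *Let the process be an HMM with a positive matrix $P$, started from its stationary distribution $\mu$. Put $\sigma=\max_jd(P_j,\mu)$.*

*(a) If $\Delta<\sigma$, then for every $\gamma\in(0,1]$ there are a market with two risky assets and $c>0$, and a constant $\Lambda>1$, such that $V^*=1$ and $V\ge\Lambda^T/2$ for all $T$.*

*(b) If $\Delta\ge\sigma$, $\gamma=1$, and $P$ is reversible with nonnegative eigenvalues, then $V\le V^*$ for every market and every $T$.*

*Proof.* (a) Let $i$ attain $\sigma$, and put $\delta=\sigma-\Delta$ and $A=\{k:P_{ik}>\mu_k\}$. Every $p\in\mathcal P_i$ satisfies $p(A)-\mu(A)\ge\delta$. For $a\in\{0,1\}$, define

$$w_k^a=\tfrac12\delta\mu_i-\delta\,\mathbf 1\{k=i\}+a\big(\mathbf 1_A(k)-\mu(A)\big).$$

Then $\mu\cdot w^a=-\delta\mu_i/2<0$.

Let the observations take values in $\mathcal K$, with $\mathbb P_k(\xi=l)=(1-\epsilon)/n+\epsilon\mathbf 1\{l=k\}$ for some $\epsilon\in(0,1)$. These laws satisfy Assumption 2. Their likelihood ratios are at most $1+\eta$, where $\eta=n\epsilon/(1-\epsilon)$, so $d(\pi_t,\rho_{t-1})\le\eta$. It follows that

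$$d(\rho_t,\mu)\le\tau\big(\eta+d(\rho_{t-1},\mu)\big).$$

Since $\rho_0=\mu$ and $\tau<1$, we have $d(\rho_t,\mu)\le\eta/(1-\tau)$ for all $t$. Fix $\epsilon$ so small that $\rho_t\cdot w^a\le0$ always holds.

Give risky asset $a$ the return $Y_a=1+\theta\,w^a\cdot\psi$, with $\theta>0$ to be chosen. Under every implementable policy, wealth is a supermartingale. Holding cash is feasible, so $V^*=1$.

Put $v_k=1+\theta\delta\,\mathbf 1\{k=i\}$. For state $j$, select the asset $a=\mathbf 1\{j=i\}$. Then

$$\min_{p\in\mathcal P_j}\sum_kp(k)(1+\theta w_k^a)v_k\ge v_j+\tfrac12\theta\delta\mu_i-O(\theta^2).$$

Fix $\theta\le1$ so small that the right side is at least $(1+\theta\delta\mu_i/3)v_j$ for all $j$, and that $Y_a\ge1-\gamma/2$. Then fix $c\in(0,\gamma)$ so small that

$$\Lambda:=\Big(1+\frac{\theta\delta\mu_i}{3}\Big)\frac{1-c}{1+c}>1,\qquad \Big(1-\frac\gamma2\Big)\frac{1-c}{1+c}\ge1-\gamma.$$

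Selling everything and buying the selected asset invests at least $W_t(1-c)/(1+c)$ in it. This decision satisfies the risk constraint for every $p$. Backward induction from $Q_T^j=W_T\ge v_jW_T/2$ gives $Q_t^j\ge\Lambda^{T-t}v_jW_t/2$, which proves (a).

(b) Let $m_k^a=\mathbb E_kY_a$ and $\bar m=\max\{1,\max_a\mu\cdot m^a\}$. With $s$ periods remaining, value each unit of risky holdings at $\bar m^s$ and each unit of cash at

$$\lambda_s=\max\{1,\bar m^s/(1+c)\}.$$

Trading cannot increase this valuation, because $(1-c)\lambda_s\le\bar m^s\le(1+c)\lambda_s$. Its expectation does not increase over a period in which the next state has law $\mu$. Every ball contains $\mu$, so backward induction gives $V\le\lambda_T$.

If $\lambda_T=1$, holding cash attains this bound. Otherwise, buy and hold an asset whose mean vector $m$ satisfies $\mu\cdot m=\bar m$. Let $\Gamma=\operatorname{diag}(m)$, $S=\Gamma^{1/2}P\Gamma^{1/2}$ and $y=\Gamma^{1/2}\mathbf 1$. In the inner product $\langle x,x'\rangle=\sum_k\mu_kx_kx_k'$, the expected terminal wealth is

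$$\frac{\mu^\top(\Gamma P)^{T-1}\Gamma\mathbf 1}{1+c}=\frac{\langle y,S^{T-1}y\rangle}{1+c}.$$

Both $P$ and $S$ are self-adjoint and positive semidefinite. Moreover, $\langle y,y\rangle=\bar m$ and

$$\langle y,Sy\rangle=\bar m^2+\langle m-\bar m\mathbf 1,P(m-\bar m\mathbf 1)\rangle\ge\bar m^2.$$

Jensen's inequality, applied to the spectral decomposition of $S$, gives $\langle y,S^{T-1}y\rangle\ge\bar m^T$. Hence $V^*\ge\lambda_T\ge V$. □

Part (b) applies to every positive two-state chain with $P_{11}+P_{22}\ge1$. For these chains $\sigma=\tau\max\{\mu_1,\mu_2\}$. Thus, when $\tau>0$, portfolios without risk constraints need a radius strictly smaller than $\tau$.

### 5.2 The thresholds for an estimated chain

The matrix reported in [16, Table 1] is

$$P=\begin{pmatrix}0.6928&0.2858&0.0214\\0.5823&0.4066&0.0111\\0.0077&0.0879&0.9044\end{pmatrix},\qquad\mu\approx(0.553,\ 0.290,\ 0.157).$$

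The log-returns are conditionally Gaussian. State 3 has the largest reported volatility in every asset, so it is exposed. Treating these estimates as the truth, we obtain the following.

| Radius | Consequence |
|---|---|
| $\Delta\le0.5934$ | The normalized error interval has the endpoints (12). |
| $\Delta<\sigma\approx0.747$ | Some market driven by this chain shows spurious exponential growth. |
| $\Delta<\tau=0.8933$ | With the estimated emissions, Theorem 7(b) applies. |
| $\Delta\ge0.8933$ | The averaging policy earns at least $V$ on every problem. |
| $\Delta<0.9889$ | The classification policy earns less than $V$ on some problem. |

The last line is Proposition 8 with $i=3$ and $j=2$. If $\Delta\ge0.0956$, then $e_3\in\mathcal P_3$, while $d(e_3,P_2)=0.9889$. For smaller radii, $P_3\notin\mathcal P_2$.

The radius selected by validation in [16] is $0.3$. Our results do not contradict its performance on those data. They show that, at this radius, a lower bound on $V$ does not by itself bound what an investor can attain.

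## 6 Conclusions

We have measured exactly how ambiguity in the transition probabilities trades off against the pretense that a hidden state is observed. For linearly independent emissions and problems without risk constraints, the largest normalized overstatement is the accumulated expected distance from the predictor to the ambiguity set of the true state. Under the conditions of Theorem 7, total variation balls remove it only from the Dobrushin coefficient onwards. Indexing the sets by the last observation removes it with the same number of value functions.

Our results concern exact expectations, so the error of a sample average approximation must be added separately. We have not determined the exact portfolio threshold for general chains or with an active risk constraint. For positive stationary chains, Theorems 7(a) and 10(a) place it between $\sigma$ and $\tau$.

## References

1. Blackwell, D.: Equivalent comparisons of experiments. Annals of Mathematical Statistics **24**(2), 265–272 (1953)
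2. Bozkurt, B., Mahajan, A., Nayyar, A., Ouyang, Y.: Sub-optimality bounds for certainty equivalent policies in partially observed systems. arXiv:2602.02814 (2026)
3. Brown, D.B., Smith, J.E., Sun, P.: Information relaxations and duality in stochastic dynamic programs. Operations Research **58**(4), 785–801 (2010)
4. Çelen, B.: Informativeness of experiments for MEU. Journal of Mathematical Economics **48**(6), 404–406 (2012)
5. Cohen, S.N.: Uncertainty and filtering of hidden Markov models in discrete time. arXiv:1606.00229 (2016)
6. Dobrushin, R.L.: Central limit theorem for nonstationary Markov chains. I. Theory of Probability and Its Applications **1**(1), 65–80 (1956)
7. Dowson, O., Morton, D.P., Pagnoncelli, B.K.: Partially observable multistage stochastic programming. Operations Research Letters **48**(4), 505–512 (2020)
8. Hauskrecht, M.: Value-function approximations for partially observable Markov decision processes. Journal of Artificial Intelligence Research **13**, 33–94 (2000)
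9. Kakade, S., Langford, J.: Approximately optimal approximate reinforcement learning. In: Proceedings of the 19th International Conference on Machine Learning (2002)
10. Kara, A.D., Yüksel, S.: Near optimality of finite memory feedback policies in partially observed Markov decision processes. Journal of Machine Learning Research **23** (2022)
11. Littman, M.L., Cassandra, A.R., Kaelbling, L.P.: Learning policies for partially observable environments: Scaling up. In: Proceedings of the 12th International Conference on Machine Learning (1995)
12. Nakao, H., Jiang, R., Shen, S.: Distributionally robust partially observable Markov decision process with moment-based ambiguity. SIAM Journal on Optimization **31**(1), 461–488 (2021)
13. Neufeld, A., Sester, J.: Bounding the difference between the values of robust and non-robust Markov decision problems. arXiv:2308.05520 (2023)
14. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer (1998)
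15. Shafer, G.: Testing by betting: A strategy for statistical and scientific communication. Journal of the Royal Statistical Society, Series A **184**(2), 407–431 (2021)
16. Silva, T., Valladão, D., Homem-de-Mello, T.: A data-driven approach for a class of stochastic dynamic optimization problems. Computational Optimization and Applications **80**, 687–729 (2021)
17. Yakowitz, S.J., Spragins, J.D.: On the identifiability of finite mixtures. Annals of Mathematical Statistics **39**(1), 209–214 (1968)
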